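# Learning via Queries: Every Alternation of Quantifiers Helps

Claude

*Autonomous unpublished manuscript*

## I. Introduction

In Gold's model of inductive inference [13] a machine reads the values of a recursive function and tries to converge to a program for it. Following Angluin's work on learning with a teacher [1], Gasarch and Smith [12] let the machine ask first-order questions about the function instead. A natural measure of the complexity of a question is its number of quantifier blocks. This paper determines how learning power depends on that number.

The central separation in [12] is that one block of quantifiers is better than none. For questions phrased with plus and less than, Gasarch and Smith conjectured that this is the first step of an infinite hierarchy. For successor and less than they expected the hierarchy to be finite. Gasarch, Kinber, Pleszkoch, Smith and Zeugmann [9] showed that, with plus and less than, two blocks are better than one. We know of no earlier separation above that level.

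We prove that every additional block increases learning power, in both languages. This confirms the first conjecture and refutes the second. The result holds for every first-order query language that, together with less than, has a decidable theory and finite Vapnik–Chervonenkis dimension. The learner with the extra block needs no arithmetic symbols at all. The separations can also be witnessed by classes of sets, in which case successor and less than suffice. We go on to determine all inclusions between the classes obtained by bounding both quantifier blocks and mind changes.

Other work has concerned what cannot be learned with any number of quantifiers. The class of recursive sets cannot be learned with successor and less than [12], with plus and less than [11], or with these and a predicate for the powers of a fixed base [8]. We extend these theorems to all the languages just described. Our extension does not cover the second-order languages also treated in [8].

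Several ideas below come from earlier work.

- Simplifying queries by placing the target on a sparse set goes back to Gasarch, Pleszkoch and Solovay [11], and was developed by Gasarch and Hird [8]. Gasarch and Lee [10] lifted separations from passive inference to query inference; see also Stephan [19].
- Baldwin and Benedikt [2] showed that finite VC dimension reduces queries over indiscernibles to queries about order. Section III proves a version that is effective, works in the standard natural numbers, and preserves the number of quantifier blocks.
- The trees of Section IV adapt Thomas's game proof [20] of the Brzozowski–Knast theorem on dot-depth [3]. Hiding a set behind extra quantifiers is in the spirit of Marker [17].

## II. Technical Summary

We use the model of [12]. A *query language* has the logical symbols, equality, numerals, and a symbol $\mathcal F$ for the unknown function. It may also have finitely many symbols for recursive operations and relations on $\mathbb N$, and it is named by listing these. Thus $[\,]$ is the base language, and $[S,<]$ has successor and less than. A formula is $\Sigma_k$ if it is prenex with $k$ alternating, possibly empty, blocks of quantifiers, the first existential. Negations of $\Sigma_k$ formulas are $\Pi_k$. Sets are identified with their characteristic functions, and $\mathcal R$ is the class of recursive functions.

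A *query inference machine* (QIM) asks sentences about a function $f$, receives correct answers, and outputs programs. It *learns* $f$ if these converge to a program for $f$. A class $\mathcal S\subseteq\mathcal R$ is in $Q_kEX_c[L]$ if one QIM learns all its members using $\Sigma_k$ sentences of $L$ and at most $c$ mind changes. Here $c\in\mathbb N\cup\{*\}$, where $*$ exceeds every number, means "finitely many," and is usually omitted. Omitting $k$ allows all sentences.

The passive class $EX_c$ coincides with $Q_0EX_c[L]$. For an inference type $I$, the *team* class $[1,n]I$ consists of the unions of $n$ members of $I$. We write $\subset$ for proper inclusion.

A *pure* formula is a formula of $L\cup\{<\}$ in which $\mathcal F$ does not occur. A pure formula $\phi(\bar x;\bar y)$ *shatters* the tuples $\bar b_1,\dots,\bar b_D$ if for every $\epsilon\in\{0,1\}^D$ there is a $\bar c$ such that $\phi(\bar c,\bar b_t)$ has truth value $\epsilon_t$ for all $t$. We call $L$ *tame* if

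(T1) the truth of pure sentences is decidable, and

(T2) for every pure $\phi(\bar x;\bar y)$ there is a $D\ge1$ such that $\phi$ shatters no $D$ tuples.

Condition (T2) is finite VC dimension, known in model theory as NIP. The language $[+,<]$ is tame, since Presburger arithmetic is decidable and ordered abelian groups satisfy (T2) [14]. Hence $[\,]$, $[S]$, $[<]$ and $[S,<]$ are tame. So is $[+,<]$ with a predicate for the powers of a fixed base, by [4] and [15, Theorem 6.1].

Our results are as follows. Each holds for every tame $L$.

1. $Q_0EX[L]\subset Q_1EX[L]\subset Q_2EX[L]\subset Q_3EX[L]\subset\cdots$. In fact, $Q_{k+1}EX_1[\,]-Q_kEX[L]\ne\emptyset$ for every $k$.

One mind change is the least possible here. This is part of a complete description of the trade-off between quantifiers and mind changes.

2. $Q_iEX_c[L]\subseteq Q_jEX_d[L]$ iff either $i\le j$ and $c\le d$, or else $i=j+1$, $c=0$ and $d=*$.

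A block of quantifiers can be exchanged for a team, and we find the exact size needed.

3. For finite $c$, $Q_{k+1}EX_c[L]\subseteq[1,n]Q_kEX[L]$ iff $n>c$.

The last two results concern an unbounded number of alternations.

4. $\bigcup_kQ_kEX[L]\subset QEX[L]$.
5. For no $n$ is the class of recursive sets in $[1,n]QEX[L]$.

Some hypothesis on $L$ is necessary, since $\mathcal R\in Q_1EX[+,\times]$ [12].

All the separations come from one coding theorem, Theorem 9. It turns a function $g$ into a function whose $\Sigma_k$ properties in $L$ are recursive in $g$. One more block of quantifiers reveals the Turing jump $g'$, and two more reveal $g''$.

## III. Definitions and technical lemmas

From now on $L$ is a fixed tame language. In this section we build a sparse recursive sequence and translate queries about functions supported on it into questions about indices. We write $\bar u\le y$ if all entries of $\bar u$ are at most $y$. The first lemma is an effective form of the classical construction of a definable type; compare [7].

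LEMMA 1. There is a recursive sequence of pure formulas $y\ll_m x$ such that:

a) $y\ll_m x$ implies $y<x$, and implies $y'\ll_{m'}x$ for all $y'\le y$ and $m'\le m$;

b) for all $m$ and $y$ there is an $x$ with $y\ll_m x$;

c) from a pure $\phi(\bar u,x_1,\dots,x_n)$ one can compute $m$ and a pure $\phi^*(\bar u)$ such that $\phi(\bar u,\bar x)\Leftrightarrow\phi^*(\bar u)$ whenever $\bar u\le y\ll_m x_1\ll_m\cdots\ll_m x_n$.

Proof: List the pure formulas with a distinguished last variable as $\phi_m(\bar u,x)$, $m\in\mathbb N$. Let $\ll_0$ be $<$. Suppose $\ll_m$ has been defined and satisfies a) and b).

The *profile of $x$ at $y$* is the list of truth values of $\phi_m(\bar u,x)$ for $\bar u\le y$. The tuples $\bar u$ are ordered by their maximum and then lexicographically, so the profile at $y$ is an initial segment of the profile at $y+1$. A profile at $y$ is *persistent* if for every $z$ it is the profile of some $x$ with $z\ll_m x$.

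The sets $\{x:z\ll_m x\}$ are nonempty and decrease with $z$, and there are finitely many profiles at $y$. So some profile at $y$ is persistent. For the same reason, every persistent profile at $y$ extends to a persistent profile at $y+1$. Restrictions of persistent profiles are persistent. Hence the lexicographically least persistent profiles at $0,1,2,\dots$ extend one another.

Let $y\ll_{m+1}x$ say that $y\ll_m x$ and that $x$ has the least persistent profile at $y$. This is a pure formula, because we can quantify over profiles by quantifying over numbers that have them. The previous paragraph gives a) and b). It also gives c) for $\phi_m$, with index $m+1$ and
$$\phi_m^*(\bar u)=\exists y,x\,[\bar u\le y\ll_{m+1}x\wedge\phi_m(\bar u,x)].$$
For $n>1$, eliminate $x_n$ by treating $\bar u,x_1,\dots,x_{n-1}$ as parameters bounded by $x_{n-1}$. Then repeat, and take the largest index used. ☒

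Choose any $a_0\ge1$, and let $a_{i+1}$ be the least $x$ with $2a_i\ll_i x$. Everything below is uniform in $a_0$. The sequence is recursive, $a_{i+1}>2a_i$, and
$$b\ll_m a_j\quad\text{whenever } j>m\text{ and }b\le a_{j-1}.\tag{1}$$
For $\bar\jmath=(j_1,\dots,j_n)$ we write $a_{\bar\jmath}$ for $(a_{j_1},\dots,a_{j_n})$.

The *order type* of a tuple records the relations $<$ and $=$ between its entries. Its *order type over* a set $C$ also records how each entry compares with each member of $C$. The *gaps* of a finite set $C$ are the maximal intervals of $\mathbb N-C$.

A tuple is *$m$-sparse* if each entry $b>a_m$ satisfies $a_m\ll_m b$, and also $b'\ll_m b$ for all entries $b'<b$. By (1), every $a_{\bar\jmath}$ is $m$-sparse. Two tuples are *$m$-similar* if both are $m$-sparse, they have the same order type, and they agree in every coordinate where either is at most $a_m$.

LEMMA 2. From finitely many pure formulas one can compute an $m$ such that none of them distinguishes two $m$-similar tuples.

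Proof: For each formula and each order type, identify the variables that are to be equal and list the remaining variables in increasing order. For each initial segment $\bar u$ of this list, apply Lemma 1c). Take the largest $m$ obtained and use $y=a_m$. ☒

The next lemma is the only place where (T2) is used.

LEMMA 3. From a pure $\phi(\bar x;\bar y)$ one can compute $D$ and $m$ for which there are no tuples $\bar c$ and $\bar b_t^0,\bar b_t^1$ $(1\le t\le D)$ such that

i. $\phi(\bar c,\bar b_t^0)$ is false and $\phi(\bar c,\bar b_t^1)$ is true for every $t$, and

ii. the $2^D$ concatenations $\bar b_1^{\epsilon_1}\cdots\bar b_D^{\epsilon_D}$ are pairwise $m$-similar.

Proof: By (T1) we can search for a $D$ as in (T2). For $\epsilon\in\{0,1\}^D$, let $\psi_\epsilon(\bar y_1,\dots,\bar y_D)$ say that some $\bar x$ gives $\phi(\bar x,\bar y_t)$ the value $\epsilon_t$ for all $t$. Obtain $m$ from Lemma 2 for these formulas.

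Suppose i and ii hold. By i, $\psi_\epsilon$ is true of the concatenation indexed by $\epsilon$. By ii, it is true of $\bar b_1^0\cdots\bar b_D^0$. As $\epsilon$ was arbitrary, these $D$ tuples are shattered, a contradiction. ☒

We deduce a finite form of the principle known as shrinking of indiscernibles (see [2]).

LEMMA 4. From a pure $\phi(\bar x;\bar y)$ one can compute an $r$ with the following property. For every $\bar c$ there is a set $C$ of size at most $r$ such that the truth of $\phi(\bar c,a_{\bar\jmath})$ depends only on the order type of $\bar\jmath$ over $C$.

Proof: Let $n$ be the length of $\bar y$, take $D$ and $m$ from Lemma 3, and fix $\bar c$. Call $h$ a *break* if there is a tuple $\bar\jmath$, containing $h$ but not $h+1$, such that replacing every $h$ by $h+1$ changes the truth value of $\phi(\bar c,a_{\bar\jmath})$. Choose such a witness $\bar\jmath_h$ for each break $h>m$.

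Form a directed graph on these breaks. Draw an arc from $h$ to $h'\ne h$ if one of $h',h'+1$ occurs in $\bar\jmath_h$ or equals $h+1$. Out-degrees are at most $2n+2$, so every nonempty finite subgraph has a vertex with at most $4n+4$ neighbors. By greedy selection, any $D(4n+5)$ vertices include $D$ with no arcs between them.

For $D$ such breaks, replacing $h$ by $h+1$ in any of the witnesses $\bar\jmath_h$ changes neither the order type of their concatenation nor its entries that are at most $m$. This contradicts Lemma 3. So there are fewer than $m+1+D(4n+5)$ breaks in all.

Let $C$ be the set of breaks. If $h$ and $h+1$ lie in one gap of $C$ and $h$ does not occur in $\bar\jmath$, then lowering every $h+1$ in $\bar\jmath$ to $h$ preserves the truth value. Repeated lowering packs the entries at the bottom of each gap. The resulting tuple depends only on the order type of $\bar\jmath$ over $C$. ☒

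We also need a suitable $C$ to be recognizable by a pure formula, even though the sequence $(a_i)$ need not be definable. The next statement is modeled on the strong honest definitions of [6]. An *order formula* is a quantifier-free formula built from $=$, $<$, numerals, and the binary successor relation Succ.

LEMMA 5. From a pure $\phi(\bar x;\bar y)$ one can compute finitely many triples $(\chi_s,\eta_s,\theta_s)$, with $\chi_s$ pure and $\eta_s,\theta_s$ order formulas, such that:

a) for every $\bar c$ there are $s$ and $\bar z$ with $\chi_s(\bar c,a_{\bar z})\wedge\eta_s(\bar z)$;

b) whenever $\chi_s(\bar c,a_{\bar z})\wedge\eta_s(\bar z)$ holds, $\phi(\bar c,a_{\bar\jmath})\Leftrightarrow\theta_s(\bar z,\bar\jmath)$ for all $\bar\jmath$.

Proof: Take $D$ and $m$ from Lemma 3. A *partition* will mean a division of $\mathbb N$ into finitely many intervals, among them $\{0\},\dots,\{m\}$. A number $b$ *fits* the interval $[p,q]$ if
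$$(b=a_p\ \vee\ a_p\ll_m b)\ \wedge\ b\le a_q,$$
the last clause being omitted if $q=\infty$. By (1), $a_j$ fits the interval of a partition that contains $j$.

A *shape* consists of an order type $\tau$ for $\bar y$ and an assignment of an interval of the partition to each coordinate. A tuple *has* this shape if it is $m$-sparse, its order type is $\tau$, and each entry fits its assigned interval. The partition is *good for* $\bar c$ if tuples with a common shape always give $\phi(\bar c,\cdot)$ the same truth value.

*Claim.* One can compute an $r$ such that every $\bar c$ has a good partition with at most $r$ intervals.

For each $\tau$ and each truth value $\epsilon$, let $\phi_{\tau,\epsilon}(\bar x;\bar u,\bar v)$ be the pure formula asserting that some $m$-sparse $\bar y$ of order type $\tau$ gives $\phi(\bar x,\bar y)$ the value $\epsilon$ and satisfies
$$(y_l=u_l\vee u_l\ll_m y_l)\wedge y_l\le v_l\quad\text{for every }l.$$
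Given $\bar c$, let $C$ be the union of $\{0,\dots,m\}$ and the sets that Lemma 4 provides for these formulas. Call a gap of $C$ *long* if it has at least $2D$ elements. Partition $\mathbb N$ into the long gaps and singletons. There are at most $|C|+2D(|C|+1)$ intervals, which gives the bound $r$.

Suppose this partition is not good. Then two tuples with a common shape, of order type $\tau$, give opposite values. Cut off the infinite gap so far out that it is still long and both tuples still fit. Let $[p_l,q_l]$ be the interval now assigned to coordinate $l$. Both $\phi_{\tau,0}$ and $\phi_{\tau,1}$ hold at $(\bar c;a_{\bar p},a_{\bar q})$.

For $1\le t\le D$, replace each long gap $[p,q]$ by $[p+2t-2,\,p+2t-1]$. This does not change the order type of $(\bar p,\bar q)$ over $C$. Hence for each $\epsilon$ there is an $m$-sparse tuple $\bar b_t^\epsilon$ of order type $\tau$ that fits the replaced intervals and gives $\phi(\bar c,\cdot)$ the value $\epsilon$.

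Consider two entries $b,b'$ of a concatenation $\bar b_1^{\epsilon_1}\cdots\bar b_D^{\epsilon_D}$. Their intervals are equal or disjoint, so up to symmetry there are three cases.

*Case 1.* The interval of $b$ precedes the interval $[p',q']$ of $b'$. Then $b\le a_{p'-1}<b'$. If $p'>m$, then $b\ll_m b'$ by (1) or Lemma 1a).

*Case 2.* Both intervals are the same singleton. Then $b=b'$.

*Case 3.* Both are the same two-element interval. Then $b$ and $b'$ belong to the same $m$-sparse tuple $\bar b_t^{\epsilon_t}$, and $\tau$ determines their order.

Moreover, the entries that are at most $a_m$ are exactly those assigned to a singleton $\{p\}$ with $p\le m$, and such an entry equals $a_p$. So the concatenations are pairwise $m$-similar. This contradicts Lemma 3 and proves the claim.

Now form one triple for each number of intervals up to $r$ and each table assigning truth values to shapes, intervals being named by their rank. The variables $\bar z$ list the finite endpoints of the intervals.

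- $\eta_s$ says that $\bar z$ describes a partition.
- $\chi_s(\bar x,a_{\bar z})$ says that, for every shape, all tuples $\bar y$ of that shape give $\phi(\bar x,\bar y)$ the value in the table.
- $\theta_s(\bar z,\bar\jmath)$ says that the table assigns "true" to the shape given by the order type of $\bar\jmath$ and the intervals containing its entries.

The claim gives a). Since $a_{\bar\jmath}$ has the shape just described, b) holds. ☒

An *index structure* $\mathfrak B$ is an expansion of $(\mathbb N,<,\mathrm{Succ})$ by numerals and finitely many relations. For $k\ge1$, a relation on $\mathbb N$ is *$k$-normal* over $\mathfrak B$ if it is given in the form
$$\exists\bar z\ \bigvee_t\,\bigl[\chi_t(\bar x,a_{\bar z})\wedge\eta_t(\bar z)\bigr],\tag{2}$$
where the disjunction is finite, each $\chi_t$ is pure, and each $\eta_t$ is a $\Sigma_k$ formula evaluated in $\mathfrak B$.

THEOREM 6. Suppose the graph of a total function $f$ is 1-normal over $\mathfrak B$, and let $k\ge1$. Every $\Sigma_k$ query in $L$ about $f$ can be effectively translated into a $\Sigma_k$ sentence about $\mathfrak B$ with the same truth value. The translation uses only the query and the expression (2) for the graph.

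Proof: The $k$-normal relations include those defined by pure formulas, and are effectively closed under $\wedge$ and $\vee$. They are also closed under $\exists x$, since that quantifier can be moved onto the $\chi_t$.

We show that the complement of (2) is $(k+1)$-normal. Apply Lemma 5 to each $\chi_t$, using disjoint variables, and conjoin one triple for each $t$ in all possible ways. This gives pure formulas $\chi'_s$ and order formulas $\eta'_s,\theta_{s,t}$ with two properties. Every $\bar x$ satisfies $\chi'_s(\bar x,a_{\bar w})\wedge\eta'_s(\bar w)$ for some $s$ and $\bar w$. Whenever it does, $\chi_t(\bar x,a_{\bar z})\Leftrightarrow\theta_{s,t}(\bar w,\bar z)$ for all $t$ and $\bar z$. The complement of (2) is therefore
$$\exists\bar w\ \bigvee_s\Bigl[\chi'_s(\bar x,a_{\bar w})\wedge\eta'_s(\bar w)\wedge\forall\bar z\bigwedge_t\neg\bigl(\theta_{s,t}(\bar w,\bar z)\wedge\eta_t(\bar z)\bigr)\Bigr].$$
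The part evaluated in $\mathfrak B$ is $\Pi_k$, hence $\Sigma_{k+1}$.

By naming subterms, any $\Sigma_1$ formula of $L$ can be written as an existentially quantified conjunction of a pure formula and equations $\mathcal F(v)=w$. So it defines a 1-normal relation. By induction, $\Sigma_k$ formulas define $k$-normal relations.

A $\Sigma_k$ sentence thus takes the form $\exists\bar z\bigvee_t[\chi_t(a_{\bar z})\wedge\eta_t(\bar z)]$. By Lemma 2 we can compute an $m$ such that each $\chi_t(a_{\bar z})$ depends only on the order type of $\bar z$ over $\{0,\dots,m\}$. Evaluating one tuple of each type, we replace $\chi_t(a_{\bar z})$ by an order formula. The result is a $\Sigma_k$ sentence about $\mathfrak B$. ☒

## IV. Hiding a set behind quantifiers

We now build index structures that encode a set $X$ and whose $\Sigma_k$ theory is recursive in $X$. We begin with some standard facts on Ehrenfeucht–Fraïssé games; see [16].

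Structures may have finitely many named elements. We write $\mathfrak A\equiv_q\mathfrak B$ if they satisfy the same sentences of quantifier rank at most $q$. Fix $n\ge1$. Let $\sqsubseteq_0$ be $\equiv_0$. Let $\mathfrak A\sqsubseteq_{i+1}\mathfrak B$ mean that for every tuple $\bar u$ in $\mathfrak A$ of length at most $n$ there is a tuple $\bar v$ in $\mathfrak B$ with $(\mathfrak B,\bar v)\sqsubseteq_i(\mathfrak A,\bar u)$. Induction on $i$ gives the following.

(F1) The relation $\sqsubseteq_i$ is reflexive and transitive, and follows from $\equiv_q$ if $q\ge ni$. If $\mathfrak A\sqsubseteq_i\mathfrak B$, then every $\Sigma_i$ sentence with blocks of length at most $n$ that holds in $\mathfrak A$ holds in $\mathfrak B$.

A *tree* is a finite rooted tree with labeled nodes, listed in preorder. It carries $<$, Succ, the parent relation and the label predicates, and its first and last nodes are named. A *skeleton* is an initial segment of $\mathbb N$ with $<$, Succ, a parent relation, and possibly a unary predicate whose members are called *flagged*.

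The *sum* of trees $T_s$ over a skeleton is their concatenation, and the $T_s$ are its *components*. The parent relation and flags of the skeleton are placed on the roots of the components. Atomic relations across components depend only on the skeleton and on whether the nodes are first or last in their components. Two composition rules follow, in which components may have further named nodes.

(F2) If $T_s\sqsubseteq_iT'_s$ for all $s$, then the sums over a common skeleton are related by $\sqsubseteq_i$. The same holds for $\equiv_q$. (Play separately in each component.)

(F3) Suppose two skeletons with named points are $\equiv_q$, and the components at corresponding named points are isomorphic. Suppose all other components are copies of one tree, and contain none of the named elements of the sums. Then the sums are $\equiv_q$. (Follow the strategy for the skeletons, and copy the position within the component.)

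A *star* is a skeleton $\{0,\dots,2N\}$, with both ends named, in which $0$ is the parent of every other point. Put $G=2^{q+1}$. The usual game on linear orders gives one more fact.

(F4) Two stars are $\equiv_q$ if their named points are in the same order, and corresponding distances between consecutive named points are equal or both at least $G$.

For $N\ge1$ we define trees $U_i^N$ and $V_i^N$, whose roots have label $i+2$.

- $V_0^N$ is a single node, and $U_0^N$ is a root with one child, labeled 1.
- $U_{i+1}^N$ is a root with $2N$ subtrees, each a copy of $V_i^N$.
- $V_{i+1}^N$ is obtained from $U_{i+1}^N$ by replacing the $N$th subtree with $U_i^N$.

Thus $U_{i+1}^N$ and $V_{i+1}^N$ are sums over a star. By induction, the sizes of $U_i^N$ and $V_i^N$ differ by exactly one.

LEMMA 7. Let $q=n(k+1)$ and $N,N'>(n+1)G$. Then

a) $U_i^N\equiv_qU_i^{N'}$ and $V_i^N\equiv_qV_i^{N'}$ for all $i$, and

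b) $U_i^N\sqsubseteq_iV_i^N$ for $1\le i\le k+1$.

Proof: For a), use induction on $i$. Change the parameter of the subtrees by (F2). Then change their number by (F3) and (F4), naming the middle point of each star.

For b), we again use induction and omit $N$. Let $\bar u$ be a tuple of at most $n$ nodes of $U_i$. Name the points of the star whose components meet $\bar u$. There are at most $n+1$ distances between consecutive named points, so the longest is at least $G$. Replace each other distance $\delta$ by $\min(\delta,G)$, and enlarge the longest to keep the total $2N$. Every named point is now within $nG<N$ of an end of the star.

By (F3) and (F4), there is thus a tuple $\bar v$ avoiding the $N$th subtree with $(U_i,\bar v)\equiv_q(U_i,\bar u)$. We may regard $\bar v$ as a tuple in $V_i$. Then
$$(V_i,\bar v)\sqsubseteq_{i-1}(U_i,\bar v).$$
For $i=1$ this holds because no named node lies in the subtree that differs. For $i>1$ it follows from (F2) and $U_{i-1}\sqsubseteq_{i-1}V_{i-1}$. By (F1), $(V_i,\bar v)\sqsubseteq_{i-1}(U_i,\bar u)$, as required. ☒

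We arrange these trees along an infinite skeleton $\mathfrak K$ with domain $\mathbb N$. Its flagged points are the powers of two. If $s$ has exactly two or three 1's in binary, its parent $\rho(s)$ is obtained by deleting the leading 1. Otherwise $\rho(s)=0$. Identifying a number with the set of positions of its 1's interprets $\mathfrak K$ in the weak monadic theory of one successor. That theory is decidable [4], so the theory of $\mathfrak K$ with numerals is decidable. Put
$$\langle e\rangle=2^e,\qquad\langle e,x\rangle=\langle e\rangle+2^{e+x+1},\qquad\langle e,x,t\rangle=\langle e,x\rangle+2^{e+x+t+2}.$$
The children of $\langle e\rangle$ are the points $\langle e,x\rangle$, and the children of $\langle e,x\rangle$ are the points $\langle e,x,t\rangle$. We call the points $\langle e,x,t\rangle$ *sites*. Sites have no children in $\mathfrak K$.

For a set $X$ of sites, define the following sums over $\mathfrak K$. Their nodes are numbered $0,1,2,\dots$ in order, so they are index structures.

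- In $\mathfrak B_k(X)$, the component at a site $s$ is $V_{k+1}^s$ if $s\in X$, and $U_{k+1}^s$ otherwise. Every other component is a single node with label $k+3$.
- In $\mathfrak B_\infty(X)$, the component at a site $s$ is $U_1^{2s+1}$ if $s\in X$, and $U_1^{2s}$ otherwise. Every other component is a single node with label 3.

LEMMA 8. Uniformly in $X$, the $\Sigma_k$ theory of $\mathfrak B_k(X)$ and the full first-order theory of $\mathfrak B_\infty(X)$ are recursive in $X$.

Proof: Let $\psi$ be a $\Sigma_k$ sentence with blocks of length at most $n$. Put $q=n(k+1)$, and choose $N>(n+1)G$ larger than every numeral in $\psi$. Name the nodes denoted by these numerals. They lie in components $s<N$.

Obtain $\mathfrak B'$ from $\mathfrak B_k(X)$ by using $U_{k+1}^s$ at every site $s\ge N$. Obtain $\mathfrak B''$ by using $U_{k+1}^N$ at these sites instead. Lemma 7 and (F2) give
$$\mathfrak B''\equiv_q\mathfrak B'\sqsubseteq_{k+1}\mathfrak B_k(X).$$
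Both $\psi$ and $\neg\psi$ are $\Sigma_{k+1}$. By (F1), $\psi$ has the same truth value in $\mathfrak B''$ and $\mathfrak B_k(X)$.

From $N$ on, the component of $\mathfrak B''$ at $s$ depends only on whether $s$ is a site, that is, on whether $\rho(\rho(s))\ne0$. Represent each node by its skeleton point and its position in the component. Positions are bounded, so this interprets $\mathfrak B''$ in $\mathfrak K$, effectively in $X\cap[0,N)$. Hence $\psi$ can be decided.

For $\mathfrak B_\infty(X)$, take any $k$ for which $\psi$ is $\Sigma_k$ and put $U_1^N$ at every site $s\ge N$. By Lemma 7a) and (F2) the truth value is unchanged, and we finish in the same way. ☒

## V. Comparison with passive inference

In the next theorem $\hat g$ comes in two versions. In the *function version* the language $L_0$ is $[\,]$. In the *set version* $\hat g$ is $\{0,1\}$-valued and $L_0$ is $[S,<]$.

THEOREM 9. For each $k\in\mathbb N$, and in both versions, there is a map $g\mapsto\hat g$ on total functions such that, uniformly in $g$ and $k$:

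a) $g$ and $\hat g$ are recursive in each other;

b) the answers to $\Sigma_k$ queries in $L$ about $\hat g$ can be computed from $g$;

c) $g'$ can be computed using $\Sigma_{k+1}$ queries in $L_0$ about $\hat g$, and $g''$ using $\Sigma_{k+2}$ queries in $L_0$ about $\hat g$.

There is also a map, for "$k=\infty$," that satisfies a) and satisfies b) for all queries in $L$.

Proof: Let $W_e^g$ be the $e$th set r.e. in $g$, enumerated with at most one element at each step. Put
$$X=\{\langle e,x,t\rangle: t\ge x\text{ and a new element enters }W_e^g\text{ at step }t\}.$$
Then $X$ is recursive in $g$, and the following hold.

(X1) $W_e^g\ne\emptyset$ iff some child of $\langle e,0\rangle$ is in $X$.

(X2) $W_e^g$ is infinite iff infinitely many children of $\langle e,0\rangle$ are in $X$, and also iff every child of $\langle e\rangle$ has a child in $X$.

From $x$ and $y$ we can find an $e$ such that $W_e^g\neq\emptyset$ iff $g(x)=y$. So by (X1) the graph of $g$ is r.e. in $X$, and $g$ is recursive in $X$. The sets $\{e:W_e^g\ne\emptyset\}$ and $\{e:W_e^g\text{ is infinite}\}$ uniformly compute $g'$ and $g''$. For c) it therefore suffices to express the conditions in (X1) and (X2) by $\Sigma_{k+1}$ and $\Pi_{k+2}$ sentences.

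*Construction.* For a node $z$ of $\mathfrak B_k(X)$, let $\pi(z)$ be its parent. Let $\lambda(z)$ be its label, increased by one if $z$ is flagged. Then $1\le\lambda(z)\le H$, where $H=k+4$ for finite $k$ and $H=4$ for $k=\infty$. Use the sequence of Section III with $a_0=2H$, so that $a_{z+1}-a_z>2H$ for all $z$. In the function version, put
$$\hat g(a_z)=a_{\pi(z)},\qquad\hat g(x)=0\text{ for all other }x.$$
In the set version with $k\neq0$, let $\hat g$ be the set
$$\{a_z:z\in\mathbb N\}\cup\{a_z+\lambda(z):z\in\mathbb N\}.$$
The set version with $k=0$ is treated at the end.

*Proof of a).* Clearly $\hat g$ is recursive in $X$. Conversely, $\hat g$ computes $\pi$ or $\lambda$, and either lets us read off the components in order. The component at a site ends just before the first later node whose parent precedes its root. It also ends just before the next node with $\lambda\ge H-1$. Its size shows whether the site is in $X$.

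*Proof of b).* For $k=0$, evaluate the query directly. Suppose $k\ne0$. Every $x$ satisfies either $x<a_0$, or $a_z\le x<a_{z'}$ for some $z,z'$ with $\mathrm{Succ}(z,z')$. In the first case $\hat g(x)=0$. In the second case, "$\hat g(x)=y$" is a pure condition on $x,y,a_z,a_{\pi(z)}$ in the function version. In the set version it is a pure condition on $x,y,a_z$ for each of the finitely many values of $\lambda(z)$.

So the graph of $\hat g$ is 1-normal over $\mathfrak B_k(X)$, by an expression that does not depend on $X$. Apply Theorem 6 and Lemma 8.

*Proof of c) for functions.* We identify the node $z$ with the number $a_z$. Define $\Sigma_i$ formulas of the base language by
$$\sigma_1(x)=\exists y\,[\mathcal F(\mathcal F(y))=x],\qquad\sigma_{i+1}(x)=\exists y\,[\mathcal F(y)=x\wedge\neg\sigma_i(y)].$$
Sites have no children in $\mathfrak K$, so the root of a subtree $U_i$ or $V_i$ has no descendants outside that subtree. By induction, $\sigma_i$ is true at the root of a $V_i$ and false at the root of a $U_i$.

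Let $r_s$ be the root of component $s$. By a), this number can be found with quantifier-free queries. The conditions in (X1) and (X2) are expressed by
$$\exists y\,[\mathcal F(y)=r_{\langle e,0\rangle}\wedge\sigma_{k+1}(y)]$$
and
$$\forall x\,\bigl[\mathcal F(x)=r_{\langle e\rangle}\Rightarrow\exists y\,[\mathcal F(y)=x\wedge\sigma_{k+1}(y)]\bigr].$$
These are $\Sigma_{k+1}$ and $\Pi_{k+2}$.

*Proof of c) for sets, $k\ge1$.* For $1\le l\le H$, let $\Lambda_l(x)$ be $\mathcal F(x)=1\wedge\mathcal F(S^l(x))=1$. Since $a_{z+1}-a_z>2H$, this holds iff $x$ is a node with $\lambda$-value $l$. Let $\Lambda_{\ge l}$ be $\Lambda_l\vee\dots\vee\Lambda_H$. Let $\mathrm{Next}_i(x,y)$ be the $\Pi_1$ formula
$$\Lambda_{i+2}(x)\wedge x<y\wedge\Lambda_{\ge i+2}(y)\wedge\forall w\,[x<w<y\Rightarrow\neg\Lambda_{\ge i+2}(w)].$$
If $x$ is the root of a subtree $U_i$ or $V_i$, this says that $y$ is the first node after that subtree. Define $\Sigma_i$ formulas by
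$$\sigma'_1(x,y)=\exists w\,[x<w<y\wedge\Lambda_1(w)],$$
$$\sigma'_{i+1}(x,y)=\exists x',y'\,[x<x'<y\wedge\mathrm{Next}_i(x',y')\wedge\neg\sigma'_i(x',y')].$$
By induction, for such $x$ and $y$ the formula $\sigma'_i(x,y)$ holds iff the subtree is a $V_i$. So at the root of the component at a site, membership of the site in $X$ is expressed by
$$\mathrm{In}(x)=\exists y\,[\mathrm{Next}_{k+1}(x,y)\wedge\sigma'_{k+1}(x,y)].$$

Let $v=\langle e,0\rangle$. The children of $v$ are the numbers $2^h+v$ with $v<2^h$. So $x$ is the root of the component at a child of $v$ iff there are $x_0<x_1<\dots<x_v=x$ such that

- $\Lambda_{k+4}(x_0)$ holds, and $\Lambda_{k+3}(x_i)$ holds for $1\le i\le v$, and
- every $w$ with $x_0<w\le x$ and $\Lambda_{\ge k+3}(w)$ is one of the $x_i$.

Call this $\Sigma_2$ formula $\mathrm{Child}_v(x)$. Since $k\ge1$, the formula $\mathrm{Child}_v(x)\wedge\mathrm{In}(x)$ is $\Sigma_{k+1}$. That it holds for some $x$ is a $\Sigma_{k+1}$ sentence, and that it holds for arbitrarily large $x$ is a $\Pi_{k+2}$ sentence. These express (X1) and (X2).

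*Sets, $k=0$.* Let the characteristic sequence of $\hat g$ be the concatenation of the words $1\,0^{2\rho(s)+X(s)}$ for $s=0,1,2,\dots$. Then a) and b) are immediate. The children of $v=\langle e,0\rangle$ that lie in $X$ correspond to the occurrences of $1\,0^{2v+1}1$. In $[S,<]$, that this word occurs is $\Sigma_1$, and that it occurs infinitely often is $\Pi_2$. ☒

For $\mathcal S\subseteq\mathcal R$, let $\mathcal S^{(k)}=\{\hat g:g\in\mathcal S\}$, using the map for $k$. This is a class of recursive functions. We say that $\mathcal S$ is *learnable from $g'$* if one oracle machine, given $g'$ for any $g\in\mathcal S$, converges to a program for $g$. Learnability from $g''$ is defined likewise.

COROLLARY 10. In both versions:

a) If $\mathcal S^{(k)}\in[1,n]Q_kEX_d[L]$ or $\mathcal S^{(\infty)}\in[1,n]QEX_d[L]$, then $\mathcal S\in[1,n]EX_d$.

b) If $\mathcal S\in EX_c$, then $\mathcal S^{(k)}\in Q_0EX_c[L_0]$.

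c) If $\mathcal S$ is learnable from $g'$ with $c$ mind changes, then $\mathcal S^{(k)}\in Q_{k+1}EX_c[L_0]$. The same holds with $g''$ and $k+2$.

Proof: By Theorem 9a) and the s-m-n theorem, there are total recursive translations from programs for $g$ to programs for $\hat g$, and back. In each part, simulate the given machines, obtain their information from Theorem 9, and translate their conjectures. Translation creates no new mind changes. ☒

We use one known theorem on passive inference, due to Smith [18]: $[1,n]EX\subset[1,n+1]EX$ for every $n\ge1$. In particular, $\mathcal R\notin[1,n]EX$ for every $n$. The remaining facts use standard techniques; compare [5, 13].

LEMMA 11. Let $c$ and $d$ be finite.

a) The class $\mathcal Z_d$ of sets with at most $d+1$ elements is in $EX_{d+1}-EX_d$. It is learnable from $g'$ with no mind change.

b) $\mathcal R$ is learnable from $g''$ with no mind change.

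c) Every class in $[1,c+1]EX$ is learnable from $g'$ with $c$ mind changes.

Proof: a) Conjecturing the set of elements seen so far takes at most $d+1$ mind changes. Given any learner for $\mathcal Z_d$, feed it 0's until it outputs a program for the set shown so far, then feed it a 1, and repeat. This forces $d+2$ different conjectures. With $g'$, we can find a point beyond which $g$ vanishes before making any conjecture.

b) With $g''$ we can decide whether a program computes $g$. Output the least one that does.

c) Let $M_0,\dots,M_c$ be the team. With $g'$ we can decide whether $M_t$, reading $g$, ever changes its conjecture after a given step. So we can enumerate the final programs of those machines that converge. With $g'$ we can also discard each program that halts on some input with a value different from that of $g$.

Whenever a new program survives, output one that runs all survivors so far in parallel and returns the first value found. There are at most $c+1$ outputs. No survivor gives a wrong value, and eventually one of them computes $g$. So the last output computes $g$. ☒

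## VI. The hierarchy

There is one way to remove a block of quantifiers. The case $k=c=0$ is Theorem 5 of [12], and we use the same approximation argument.

PROPOSITION 12. For finite $c$, $Q_{k+1}EX_c[L]\subseteq[1,c+1]Q_kEX[L]$.

Proof: Let $M$ be a QIM asking $\Sigma_{k+1}$ queries. At stage $s$, simulate its first $s$ rounds. Answer a query $\exists\bar x\,\theta(\bar x)$, with $\theta$ in $\Pi_k$, by YES iff $\theta(\bar b)$ holds for some $\bar b\le s$. This takes finitely many $\Sigma_k$ queries. By induction on the number of rounds, each finite initial part of the true run is simulated correctly at all large stages.

For $1\le t\le c+1$, the $t$th member of the team outputs at each stage the $t$th conjecture of the simulated run, if there is one. Consecutive repetitions of a conjecture are not counted. If $M$ learns the target with at most $c$ mind changes, one member converges to its final conjecture. ☒

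THEOREM 13. For finite $c$ and $n\ge1$, $Q_{k+1}EX_c[L]\subseteq[1,n]Q_kEX[L]$ iff $n>c$.

Proof: If $n>c$, use Proposition 12. If $n\le c$, Smith's theorem gives an $\mathcal S\in[1,c+1]EX-[1,n]EX$. By Lemma 11c) and Corollary 10, in both versions,
$$\mathcal S^{(k)}\in Q_{k+1}EX_c[L_0]-[1,n]Q_kEX[L].$$
The function version uses only the base language, which is part of $L$. ☒

We can now prove the main theorem.

THEOREM 14. Let $L$ be tame, $i,j\in\mathbb N$, and $c,d\in\mathbb N\cup\{*\}$. Then $Q_iEX_c[L]\subseteq Q_jEX_d[L]$ iff

i. $i\le j$ and $c\le d$, or

ii. $i=j+1$, $c=0$ and $d=*$.

If both conditions fail, then $Q_iEX_c[\,]-Q_jEX_d[L]\ne\emptyset$, and $Q_iEX_c[S,<]-Q_jEX_d[L]$ contains a class of sets.

Proof: The inclusion is trivial under i, and is Proposition 12 under ii. Suppose both fail. In both versions, we find a class in $Q_iEX_c[L_0]-Q_jEX_d[L]$.

*Case 1.* $d$ is finite. Then $c>d$ or $i>j$. By Lemma 11a) and Corollary 10, $\mathcal Z_d^{(j)}$ lies in both $Q_0EX_{d+1}[L_0]$ and $Q_{j+1}EX_0[L_0]$, but not in $Q_jEX_d[L]$.

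*Case 2.* $d=*$ and $i\ge j+2$. By Lemma 11b) and Corollary 10, $\mathcal R^{(j)}\in Q_{j+2}EX_0[L_0]-Q_jEX[L]$.

*Case 3.* $d=*$, $i=j+1$ and $c\ge1$. The proof of Theorem 13, with one mind change and $n=1$, gives a class in $Q_{j+1}EX_1[L_0]-Q_jEX[L]$. ☒

COROLLARY 15. For every $k$,
$$Q_kEX[+,<]\subset Q_{k+1}EX[+,<]\quad\text{and}\quad Q_kEX[S,<]\subset Q_{k+1}EX[S,<],$$
even when only sets are inferred. For functions, $Q_kEX[L]\subset Q_{k+1}EX[L]$ for every tame $L$, including the base language.

Proof: Apply Theorem 14, writing $S(x)$ as $x+1$ in $[+,<]$. ☒

THEOREM 16. Let $L$ be tame.

a) For no $n$ is the class of recursive sets in $[1,n]QEX[L]$.

b) $QEX_0[\,]-\bigcup_kQ_kEX[L]\ne\emptyset$, and $QEX_0[S,<]-\bigcup_kQ_kEX[L]$ contains a class of sets.

Proof: a) Otherwise the set version of $\mathcal R^{(\infty)}$ is in $[1,n]QEX[L]$. Then $\mathcal R\in[1,n]EX$ by Corollary 10a), contrary to Smith's theorem.

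b) Let $\mathcal T=\bigcup_{k\ge1}\mathcal R^{(k)}$. By Corollary 10a), $\mathcal T$ is in no $Q_kEX[L]$. The first nonzero value of a member of $\mathcal R^{(k)}$ occurs at $a_0=2k+8$. So a QIM can find $k$ and then run the $Q_{k+2}EX_0[L_0]$ learner for $\mathcal R^{(k)}$, which is uniform in $k$. ☒

*Remark.* The set versions conflict with Theorem 20 of [12], which states that $QEX_0[S,<]\subset EX$ for sets. Already the elementary case $k=0$ of Theorem 9 gives a class of sets, $\mathcal R^{(0)}$, in $Q_2EX_0[S,<]-EX$.

The argument in [12] assumes that when a nondeterministic Büchi automaton rejects a word, its runs on that word visit favorable states a bounded number of times. This can fail. Consider the automaton that guesses a point after which there are no 1's. It rejects $1\,0\,1\,00\,1\,000\cdots$, yet has finite runs on this word with arbitrarily many favorable visits.

There is no conflict with Theorem 24 of [12], whose collapse uses quantifiers over sets.

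## VII. Conclusions

In every tame query language, each block of quantifiers adds learning power. No tame vocabulary makes up for one missing block. When the learner changes its mind at most $c$ times, the block can be replaced by a team of $c+1$ machines, and in general by no smaller team.

Two questions remain. First, Büchi arithmetic is decidable but violates (T2), since a single number can encode an arbitrary finite set of powers of the base. Is the hierarchy strict for that language? Second, our teams succeed when one member does. It would be interesting to find the exact trade-off between quantifier blocks, mind changes, and teams in which several members must succeed.
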